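# On the Best Mirror Map for Entropic Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the choice of mirror map can speed up accelerated mirror descent for optimal transport (OT). The APDAMD algorithm of Lin, Ho and Jordan solves OT on $n$ atoms to accuracy $\varepsilon$ in $\widetilde O(\sqrt\delta/\varepsilon)$ iterations, where $\delta$ measures the regularity of the map in the $\ell_\infty$-norm. First, we prove a lower bound for metric costs. It holds for every $\ell_\infty$-strongly convex mirror map that may depend on the atoms but not on their weights. It bounds the total stepsize of every run, and it bounds the number of iterations of the *constant-step* method, whose stepsizes are set by the global smoothness constant. On the discrete metric, this method needs $\Omega(\sqrt{n\log n}/\varepsilon)$ iterations. Second, we construct a mirror map that matches the lower bound on every finite metric space, up to logarithmic factors and a constant factor in $\varepsilon$. To the same precision, the best iteration count of the constant-step method is the square root of the number of samples needed to estimate a measure in the 1-Wasserstein distance. Finally, for APDAMD with its original line search, we prove the weaker bound $\Omega(\sqrt n)$ on a two-block cost, for differentiable maps that are even and permutation invariant. The tight bound under line search remains open.

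## 1 Introduction

Optimal transport is a standard way to compare probability measures in statistics and machine learning. Its use faces two obstacles, which are usually studied separately. One is statistical: the number of samples needed to approximate a measure in the transport distance grows exponentially with the dimension (Dudley, 1969; Weed and Bach, 2019). The other is computational: the linear program has $n^2$ variables. We show that, for accelerated mirror descent, one quantity governs both.

Entropic regularization (Cuturi, 2013) turns the dual of OT into a smooth unconstrained problem. Sinkhorn and Greenkhorn minimize it by coordinate updates and return an $\varepsilon$-approximate plan in $\widetilde O(n^2\varepsilon^{-2})$ operations (Altschuler et al., 2017; Dvurechensky et al., 2018; Lin et al., 2022). Accelerated methods for the dual take $\widetilde O(n^{5/2}\varepsilon^{-1})$ operations (Guminov et al., 2021; Lin et al., 2022; Kim et al., 2023). Area convexity (Jambulapati et al., 2019) and variance reduction (Luo et al., 2023) reach $\widetilde O(n^2\varepsilon^{-1})$ by other means.

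Since the dual is smooth in the $\ell_\infty$-norm, Lin et al. (2022) proposed adaptive primal-dual accelerated mirror descent (APDAMD) with a prespecified mirror map. Their bound is $\widetilde O(n^2\sqrt\delta\,\varepsilon^{-1})$ for a map that is 1-smooth and $1/\delta$-strongly convex in that norm. The Euclidean map has $\delta=\Theta(n)$. No map has smaller order, because a 1-strongly convex function for $\ell_\infty$ varies by $\Omega(n)$ on the unit cube (Sherman, 2017a; Sidford and Tian, 2018).

This fact limits the guarantee, but it leaves two questions about the algorithm. A nonlinear map might converge much faster than its guarantee says. A map tailored to the cost might also do better, since the potentials of a structured cost fill only a small part of the cube. Existing lower bounds do not settle either question. Those of Guzmán and Nemirovski (2015) use smooth functions that are not OT duals, and those of He (2026) concern Sinkhorn and scaling methods with bounded updates.

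**Contributions.** Consider a finite metric space of diameter one. Let $P(\gamma)$ be the largest number of its points with pairwise distances at least $\gamma$, and define
$$\Gamma(\varepsilon)=\max_{\gamma\ge\varepsilon}\ \gamma\sqrt{P(\gamma)-1}.$$

1. We find a set of atoms on which the constant-step method needs $\Omega(\Gamma(32\varepsilon)/\varepsilon)$ iterations for some marginals, whatever mirror map is chosen for these atoms. The map need not be smooth, separable or efficiently computable. The underlying bound on the total stepsize holds for every stepsize rule that passes the algorithm's test.

2. We construct a quadratic map with which APDAMD takes $\widetilde O(\Gamma(\varepsilon/32)/\varepsilon)$ iterations, with or without line search, when combined with a new stopping time and rounding step. Both bounds are, up to logarithms and a rescaling of $\varepsilon$, the square root of the sample complexity of the space. For images, the factor $\sqrt n$ disappears. On grids of dimension at least three, no map removes the curse of dimensionality from the constant-step method.

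3. We show that APDAMD with its original line search needs $\Omega(n^{5/2})$ operations at fixed accuracy, for every differentiable map that is even and permutation invariant.

These lower bounds concern APDAMD, not all first-order methods. Our upper bound improves on that of APDAMD, but not on the general bound of Jambulapati et al. (2019).

Several of our tools are borrowed. The link between strong convexity and martingales is due to Pisier (1975). Srebro et al. (2011) and d'Aspremont et al. (2018) used such geometry to study optimal regularizers over whole classes of losses. Our treatment of biased signs resembles the information bounds of Russo and Zou (2016). Multiscale and Sobolev preconditioning of transport problems goes back to Indyk and Thaper (2003), Sherman (2017b) and Jacobs et al. (2019). The new ingredients are Lemma 3.1, which constrains the trajectory for an arbitrary map, and the counting argument that applies it to OT.

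**Organization.** Section 2 sets up the problem and the algorithm. Section 3 proves the lower bound. Section 4 gives the matching map and the relation to sample complexity. Section 5 treats the line search, and Section 6 concludes.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $e_x$ for a coordinate vector and $\psi^*$ for the convex conjugate of $\psi$. Logarithms are natural unless a base is shown. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors in $n$ and $1/\varepsilon$, and $\lesssim$ hides an absolute constant.

## 2 Problem Setup

We first recall the OT problem and its regularized dual. We then state the algorithm and its basic properties. Throughout, $n\ge2$ and $0<\varepsilon\le1$.

### 2.1 Linear programming representation

For a cost $C\in[0,1]^{n\times n}$ and probability vectors $r,c$, let
$$\mathrm{OT}(r,c)=\min\{\langle C,X\rangle: X\ge0,\ X\mathbf 1=r,\ X^\top\mathbf 1=c\}.$$
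A feasible $X$ of cost at most $\mathrm{OT}(r,c)+\varepsilon$ is an *$\varepsilon$-approximate plan*. For $\lambda=(\alpha,\beta)\in\mathbb R^{2n}$, define
$$\varphi_0(\lambda)=\max_{i,j}(\alpha_i+\beta_j-C_{ij})-\langle\alpha,r\rangle-\langle\beta,c\rangle .$$
By duality, $\min\varphi_0=-\mathrm{OT}(r,c)$. We call $\lambda$ *$\varepsilon$-optimal* if $\varphi_0(\lambda)\le-\mathrm{OT}(r,c)+\varepsilon$.

The cost is *metric* if it is the distance matrix of the $n$ atoms. In that case $|\langle f,c-r\rangle|\le\mathrm{OT}(r,c)$ for every 1-Lipschitz $f$. A set of atoms is *$\gamma$-separated* if its pairwise distances are at least $\gamma$.

### 2.2 Entropic regularized OT and its dual form

As in Lin et al. (2022), we set $\eta=\varepsilon/(4\log n)$ and minimize
$$\varphi(\lambda)=\eta\log\sum_{i,j}e^{(\alpha_i+\beta_j-C_{ij})/\eta}-\langle\alpha,r\rangle-\langle\beta,c\rangle .$$
This function satisfies $\varphi_0\le\varphi\le\varphi_0+\varepsilon/2$. Let $X(\lambda)$ be the matrix of total mass one with entries proportional to $e^{(\alpha_i+\beta_j-C_{ij})/\eta}$. Then
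$$\nabla\varphi(\lambda)=\big(X(\lambda)\mathbf 1-r,\ X(\lambda)^\top\mathbf 1-c\big).$$
The second derivative in a direction $(u,v)$ is $\eta^{-1}$ times the variance of $u_i+v_j$ under $X(\lambda)$.  Hence $\varphi$ is convex and $(4/\eta)$-smooth in $\ell_\infty$.

### 2.3 Properties of APDAMD

**Definition 1.** A *mirror map* is a closed function $\psi:\mathbb R^{2n}\to[0,\infty]$ with $\psi(0)=0$ such that, for all $x,y$ and $s\in(0,1)$,
$$\psi(sx+(1-s)y)\le s\psi(x)+(1-s)\psi(y)-\tfrac12s(1-s)\|x-y\|_\infty^2. \tag{1}$$
It may depend on $C$ and $\varepsilon$, but not on $(r,c)$.

> **Algorithm 1 (APDAMD).** Set $A_0=0$ and $\lambda_0=z_0=w_0=0$. For $t=1,2,\dots$, choose $M_t>0$, let $a_t>0$ solve $M_ta_t^2=A_{t-1}+a_t$, and compute
> $$A_t=A_{t-1}+a_t,\qquad \mu_t=\frac{a_tz_{t-1}+A_{t-1}\lambda_{t-1}}{A_t},\qquad w_t=w_{t-1}-a_t\nabla\varphi(\mu_t),$$
> $$z_t=\arg\max_z\{\langle w_t,z\rangle-\psi(z)\},\qquad \lambda_t=\frac{a_tz_t+A_{t-1}\lambda_{t-1}}{A_t}.$$
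> With $\ell_t(u)=\varphi(\mu_t)+\langle\nabla\varphi(\mu_t),u-\mu_t\rangle$, the value $M_t$ must pass the test
> $$\varphi(\lambda_t)\le\ell_t(\lambda_t)+\tfrac12M_t\|\lambda_t-\mu_t\|_\infty^2. \tag{2}$$
> The primal iterate is $\bar X_t=A_t^{-1}\sum_{s\le t}a_sX(\mu_s)$.

A *run* is any sequence of iterates that passes (2) at every step. The *constant-step method* takes $M_t=4/\eta$. The *line search* of Lin et al. (2022) first tries $M_{t-1}/2$, or $1$ when $t=1$, and doubles the value until (2) holds. Both rules give $M_t\le8/\eta$. The line search makes $O(t+\log(8/\eta))$ trials in its first $t$ iterations.

The original algorithm uses a differentiable, $1/\delta$-strongly convex map $\phi$. It is Algorithm 1 with $\psi(z)=\delta(\phi(z)-\phi(0)-\langle\nabla\phi(0),z\rangle)$, after its weights are multiplied by $\delta$. Note that
$$w_t=A_t\big(r-\bar X_t\mathbf 1,\ c-\bar X_t^\top\mathbf 1\big). \tag{3}$$
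The next lemma is the usual estimate-sequence bound (Nesterov, 2005; Lin et al., 2022).

**Lemma 2.1.** *Every run satisfies the following for $t\ge1$:*

*(a) $\frac12\sum_{s\le t}M_s^{-1/2}\le\sqrt{A_t}\le\sum_{s\le t}M_s^{-1/2}$;*

*(b) $A_t\varphi(\lambda_t)+\psi^*(w_t)\le\sum_{s\le t}a_s\ell_s(0)$;*

*(c) $\langle C,\bar X_t\rangle+\varphi(\lambda_t)+\psi^*(w_t)/A_t\le\varepsilon/2$.*

*Proof.* Part (a) follows from $\sqrt{A_s}-\sqrt{A_{s-1}}=a_s/(\sqrt{A_s}+\sqrt{A_{s-1}})$ and $a_s=\sqrt{A_s/M_s}$.

For (b), let $\Psi_t=\min_z\{\psi(z)+\sum_{s\le t}a_s\ell_s(z)\}$. The minimum is attained at $z_t$ and equals $\sum_{s\le t}a_s\ell_s(0)-\psi^*(w_t)$. Strong convexity gives
$$\Psi_t\ge\Psi_{t-1}+a_t\ell_t(z_t)+\tfrac12\|z_t-z_{t-1}\|_\infty^2 .$$
By induction and convexity, $\Psi_{t-1}\ge A_{t-1}\varphi(\lambda_{t-1})\ge A_{t-1}\ell_t(\lambda_{t-1})$. Also $z_t-z_{t-1}=(A_t/a_t)(\lambda_t-\mu_t)$. Therefore
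$$\Psi_t\ge A_t\big(\ell_t(\lambda_t)+\tfrac12M_t\|\lambda_t-\mu_t\|_\infty^2\big)\ge A_t\varphi(\lambda_t).$$

For (c), put $X=X(\mu_s)$. Substitution gives
$$\ell_s(0)=-\langle C,X\rangle-\eta\sum_{i,j}X_{ij}\log X_{ij}\le-\langle C,X\rangle+\varepsilon/2.$$
Inserting this in (b) completes the proof. ∎

**Remark 2.2.** The original algorithm stops when $\|w_t\|_1/A_t\le\varepsilon/(16\|C\|_\infty)$. Some optimal dual pair satisfies $\alpha_i+\beta_j\le C_{ij}$, with each of $\alpha$ and $\beta$ varying by at most $\|C\|_\infty$. Testing $\bar X_t$ against this pair shows that $\langle C,\bar X_t\rangle\ge\mathrm{OT}(r,c)-\varepsilon/16$ at the stopping time. Since $\psi^*\ge0$, part (c) shows that $\lambda_t$ is then $\varepsilon$-optimal. Our lower bounds on the first $\varepsilon$-optimal iterate thus also bound the stopping time.

## 3 A Lower Bound for Arbitrary Mirror Maps

In this section we construct marginals for which the starting point has error $O(\varepsilon)$, but every $\varepsilon$-optimal point is correlated with a prescribed sign vector. We then bound how fast any mirror map can acquire this correlation.

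### 3.1 Hard instances

Let $\gamma\ge32\varepsilon$. Take a metric cost on $n=2k$ atoms $y_1,y_1',\dots,y_k,y_k'$. Assume that the atoms are $\gamma$-separated and that $y_l$ is within distance $2\gamma$ of $y_l'$ for each $l$. For $\sigma\in\{\pm1\}^k$, define
$$r=\frac{\mathbf 1}{2k},\qquad c^\sigma=r+\frac{\rho}{2k}\sum_{l=1}^k\sigma_l(e_{y_l}-e_{y_l'}),\qquad \rho=\frac{8\varepsilon}{\gamma}\le\frac14 . \tag{4}$$
Every plan moves mass at least $\rho/2$, and this mass can be moved within the pairs. Hence
$$4\varepsilon\le\mathrm{OT}(r,c^\sigma)\le8\varepsilon .$$
Since $\varphi_0(0)=0$ and $\varphi\ge-\mathrm{OT}(r,c^\sigma)$, the comparison of $\varphi$ with $\varphi_0$ and Lemma 2.1(c) give
$$\varphi(0)-\inf\varphi\le8.5\,\varepsilon,\qquad \langle C,\bar X_t\rangle\le8.5\,\varepsilon . \tag{5}$$

### 3.2 Technical lemmas

Lemma 2.1 controls $\psi^*(w_t)=\langle w_t,z_t\rangle-\psi(z_t)$. For a quadratic map this equals $\psi(z_t)$, but in general it can be much smaller. For example, a large multiple of a norm added to $\psi$ cancels in this difference. The first lemma gives a replacement that holds for all maps: $w_t$ is an approximate subgradient of $\psi$ at the *averaged* iterate.

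**Lemma 3.1.** *Let $\Delta\ge\varphi(0)-\inf\varphi$. For every run and every $t\ge1$, we have $\psi^*(w_t)\le A_t\Delta$ and*
$$\psi(\lambda_t)\le\psi(u)+\langle w_t,\lambda_t-u\rangle+A_t\Delta\qquad\text{for all }u.$$

*Proof.* Put $b_s=\varphi(0)-\ell_s(0)\ge0$. Lemma 2.1(b) gives
$$\sum_{s\le t}a_sb_s+\psi^*(w_t)\le A_t(\varphi(0)-\varphi(\lambda_t))\le A_t\Delta. \tag{6}$$
This proves the first claim. The left side is nonnegative, so every iterate satisfies $\varphi(\lambda_t)\le\varphi(0)$. Consequently,
$$\langle\nabla\varphi(\mu_s),\lambda_{s-1}\rangle=\ell_s(\lambda_{s-1})-\ell_s(0)\le\varphi(\lambda_{s-1})-\ell_s(0)\le b_s .$$
Next, $\psi(z_s)\le\langle w_s,z_s\rangle$ because $\psi^*\ge0$, and $a_sz_s=A_s\lambda_s-A_{s-1}\lambda_{s-1}$. Jensen's inequality and summation by parts yield
$$\begin{aligned}
A_t\psi(\lambda_t)&\le\sum_{s\le t}\langle w_s,\ A_s\lambda_s-A_{s-1}\lambda_{s-1}\rangle\\
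&=A_t\langle w_t,\lambda_t\rangle+\sum_{s\le t}a_sA_{s-1}\langle\nabla\varphi(\mu_s),\lambda_{s-1}\rangle\\
&\le A_t\Big(\langle w_t,\lambda_t\rangle+\sum_{s\le t}a_sb_s\Big).
\end{aligned}$$
With (6), this gives $\psi(\lambda_t)+\psi^*(w_t)\le\langle w_t,\lambda_t\rangle+A_t\Delta$. The second claim follows from $\psi^*(w_t)\ge\langle w_t,u\rangle-\psi(u)$. ∎

The second lemma writes a nearly optimal point as a Lipschitz potential minus a slack. The slack is small on average, although single coordinates can be large.

**Lemma 3.2.** *Let the cost be metric and let $\lambda=(\alpha,\beta)$ be $\varepsilon$-optimal. There are a 1-Lipschitz $f$, a scalar $m$ and vectors $p,q\ge0$ such that*
$$\alpha=-f-p,\qquad \beta=f+m\mathbf 1-q,$$
$$\langle p,r\rangle+\langle q,c\rangle\le\varepsilon,\qquad \langle f,c-r\rangle\ge\mathrm{OT}(r,c)-\varepsilon .$$

*Proof.* Let $f_j=\min_i(C_{ij}-\alpha_i)$ and $m=\max_{i,j}(\alpha_i+\beta_j-C_{ij})$. Then $f$ is 1-Lipschitz, $f\le-\alpha$ and $\beta\le f+m\mathbf 1$. This defines $p,q\ge0$. Substituting in $\varphi_0$ gives
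$$\varphi_0(\lambda)+\mathrm{OT}(r,c)=\langle p,r\rangle+\langle q,c\rangle+\big(\mathrm{OT}(r,c)-\langle f,c-r\rangle\big).$$
The three terms on the right are nonnegative, and their sum is at most $\varepsilon$. ∎

The last lemma records two standard martingale estimates.

**Lemma 3.3.** *Let $\sigma$ be uniform on a nonempty set $\Sigma\subseteq\{\pm1\}^k$. Let $\lambda=\lambda(\sigma)$ take values where $\psi$ is finite. Put*
$$\lambda_{[l]}=\mathbb E[\lambda\mid\sigma_1,\dots,\sigma_l],\qquad \bar\sigma_l=\mathbb E[\sigma_l\mid\sigma_1,\dots,\sigma_{l-1}].$$
*Then*
$$\sum_{l=1}^k\mathbb E\|\lambda_{[l]}-\lambda_{[l-1]}\|_\infty^2\le2\big(\mathbb E\psi(\lambda)-\psi(\mathbb E\lambda)\big),\qquad \sum_{l=1}^k\mathbb E\bar\sigma_l^2\le2\log\frac{2^k}{|\Sigma|}.$$

*Proof.* Given $\sigma_1,\dots,\sigma_{l-1}$, the vector $\lambda_{[l]}$ takes at most two values $x,y$, with probabilities $s,1-s$. Its mean squared distance from $\lambda_{[l-1]}$ is $s(1-s)\|x-y\|_\infty^2$. Applying (1) and summing over $l$ proves the first bound.

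A random sign with mean $b$ has entropy at most $\log2-b^2/2$. The chain rule for entropy therefore gives $\log|\Sigma|\le k\log2-\frac12\sum_l\mathbb E\bar\sigma_l^2$. ∎

### 3.3 Main results

We handle the large slack coordinates by sorting the outputs according to their rounded slacks. There are few classes, so one class contains many sign vectors. On that class, Lemma 3.1 forces $\psi$ to be nearly flat, while Lemma 3.3 forces it to curve.

**Theorem 3.4.** *Consider the atoms of Section 3.1. For every mirror map there is a $\sigma$ such that, in every run on $(r,c^\sigma)$, every $\varepsilon$-optimal iterate $\lambda_t$ satisfies*
$$\Big(\sum_{s\le t}M_s^{-1/2}\Big)^2\ge A_t>\frac{k\gamma^2}{2^{22}\,\varepsilon}.$$
*In particular, if $M_s\ge\kappa/\eta$ for all $s\le t$ and some $\kappa>0$, then $t>2^{-10}\gamma\sqrt{\kappa k\log n}\,/\varepsilon$.*

*Proof.* The first inequality is Lemma 2.1(a), and the last claim follows by substituting $\eta$. It remains to bound $A_t$.

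Put $\bar A=2^{-22}k\gamma^2/\varepsilon$. Suppose that every $\sigma$ has a run with an $\varepsilon$-optimal iterate of weight at most $\bar A$. This is not the initial iterate, because $\mathrm{OT}(r,c^\sigma)\ge4\varepsilon$. Denote its data by $\lambda^\sigma,w^\sigma,\bar X^\sigma,A^\sigma$, and take $f^\sigma,m^\sigma,p^\sigma,q^\sigma$ from Lemma 3.2. Write $\xi_l(u)=u_{y_l}-u_{y_l'}$. Every entry of $r$ and $c^\sigma$ is at least $1/(4k)$, so
$$\|p^\sigma\|_1+\|q^\sigma\|_1\le4k\varepsilon,\qquad \sum_l\sigma_l\xi_l(f^\sigma)\ge\frac{2k}{\rho}\cdot3\varepsilon=\frac34k\gamma . \tag{7}$$

*Step 1: a large class.* Let $L=5000$. Label $\sigma$ by the integer vector $\lfloor(p^\sigma,q^\sigma)/(L\varepsilon)\rfloor$. By (7), a label $\nu$ has $4k$ nonnegative entries and $\|\nu\|_1\le4k/L$. The sum of $L^{-\|\nu\|_1}$ over all nonnegative integer vectors is $(1-1/L)^{-4k}$. Hence the number of labels is at most
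$$L^{4k/L}(1-1/L)^{-4k}\le\exp\Big(4k\Big(\frac{\log L}{L}+\frac1{L-1}\Big)\Big)\le e^{k/128}.$$
Some label is therefore shared by a set $\Sigma$ of at least $2^ke^{-k/128}$ sign vectors. From now on, $\sigma$ is uniform on $\Sigma$ and
$$D=\mathbb E\psi(\lambda^\sigma)-\psi(\mathbb E\lambda^\sigma).$$

*Step 2: an upper bound on $D$.* For any 1-Lipschitz $f$, equations (3) and (5) give
$$\frac{|\langle w^\sigma,(-f,f)\rangle|}{A^\sigma}=\Big|\langle f,c^\sigma-r\rangle-\sum_{i,j}\bar X^\sigma_{ij}(f_j-f_i)\Big|\le16.5\,\varepsilon .$$
Each of the two blocks of $w^\sigma/A^\sigma$ has sum zero and $\ell_1$-norm at most 2. For $\sigma,\tau\in\Sigma$, the slacks differ by at most $L\varepsilon$ in every coordinate. The decomposition in Lemma 3.2 thus gives
$$\langle w^\sigma,\lambda^\sigma-\lambda^\tau\rangle\le(33+4L)\,\varepsilon\bar A .$$
Average over $\tau\in\Sigma$ and apply Lemma 3.1 with $u=\mathbb E\lambda^\tau$ and $\Delta=8.5\,\varepsilon$. Averaging over $\sigma$ then yields
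$$D\le(42+4L)\,\varepsilon\bar A<\frac{k\gamma^2}{128}. \tag{8}$$

*Step 3: a lower bound on $D$.* We drop the superscripts and use the notation of Lemma 3.3. Since $\xi_l(f)=\xi_l(\beta)+\xi_l(q)$,
$$\sigma_l\xi_l(f)=\bar\sigma_l\xi_l(f)+(\sigma_l-\bar\sigma_l)\xi_l(q)+(\sigma_l-\bar\sigma_l)\xi_l(\beta).$$
We sum over $l$ and bound the expectations of the three terms.

For the first term, $|\xi_l(f)|\le2\gamma$. Lemma 3.3 gives $\sum_l\mathbb E\bar\sigma_l^2\le k/64$, so $\sum_l\mathbb E|\bar\sigma_l|\le k/8$. This term contributes at most $k\gamma/4$.

The second term contributes at most $2\,\mathbb E\|q\|_1\le8k\varepsilon\le k\gamma/4$.

For the third term, $\sigma_l-\bar\sigma_l$ is determined by $\sigma_1,\dots,\sigma_l$. It has mean zero given $\sigma_1,\dots,\sigma_{l-1}$, and its second moment is at most one. Hence
$$\mathbb E(\sigma_l-\bar\sigma_l)\xi_l(\beta)=\mathbb E(\sigma_l-\bar\sigma_l)\xi_l(\beta_{[l]}-\beta_{[l-1]})\le2\big(\mathbb E\|\lambda_{[l]}-\lambda_{[l-1]}\|_\infty^2\big)^{1/2}.$$
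By Lemma 3.3 and Cauchy–Schwarz, these terms sum to at most $2\sqrt{2kD}$.

Comparing with (7), we obtain $k\gamma/4\le2\sqrt{2kD}$, that is, $D\ge k\gamma^2/128$. This contradicts (8). ∎

The *discrete metric* has all distances between distinct atoms equal to one. For even $n$ and $\varepsilon\le1/32$, it satisfies our assumptions with $\gamma=1$. The constant-step method then needs $\Omega(\sqrt{n\log n}/\varepsilon)$ iterations with every mirror map. Other spaces contain hard instances at their own scale.

**Corollary 3.5.** *Let $\varepsilon\le1/32$. Every finite metric space of diameter one has a subset of atoms with the following property. For each mirror map on these atoms, there are marginals for which the constant-step method needs more than $2^{-10}\,\Gamma(32\varepsilon)/\varepsilon$ iterations to reach an $\varepsilon$-optimal point.*

*Proof.* Let $\gamma$ attain the maximum in $\Gamma(32\varepsilon)$. This maximum is at least one, and maximality gives $P(2\gamma)-1\le(P(\gamma)-1)/4$.

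Start from a $\gamma$-separated set of size $P(\gamma)$. Remove pairs at distance less than $2\gamma$ for as long as possible. At most $P(2\gamma)$ points remain, so we have removed $k\ge\frac38(P(\gamma)-1)$ pairs. Apply Theorem 3.4 to these pairs with $\kappa=4$, and use $\log n\ge\log2$. ∎

**Remark 3.6.** Lin et al. (2022) first mix both marginals with a small multiple of the uniform distribution. This only multiplies $\rho$ in (4) by a fixed factor close to one. Starting from a slightly larger $\rho$ produces exactly our instances, so the lower bound also holds with this preprocessing.

## 4 A Multiscale Mirror Map

We now match Corollary 3.5. The cost is metric in this section. In Sections 4.1 and 4.2, $P$ and $\Gamma$ refer to the $n$ given atoms.

### 4.1 Algorithmic procedure

Let $J=\lceil\log_2(32/\varepsilon)\rceil$ and $\gamma_j=2^{1-j}$, so that $\varepsilon/32<\gamma_J\le\varepsilon/16$. Greedily construct sets $Y_0=\{x_0\}\subseteq Y_1\subseteq\dots\subseteq Y_J$, where $Y_j$ is an inclusion-maximal $\gamma_j$-separated set.

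Give each $x\in Y_j\setminus Y_{j-1}$ a parent $\pi(x)\in Y_{j-1}$ at distance $d_x<2\gamma_j$. Give each $x\notin Y_J$ a parent in $Y_J$ at distance $d_x<\gamma_J$. The resulting tree has depth at most $J+1$ and is built in $O(n^2J)$ operations. It satisfies
$$\Lambda:=\sum_{x\in Y_J\setminus\{x_0\}}d_x^2\le\sum_{j=1}^J4\gamma_j^2(P(\gamma_j)-1)\le4J\,\Gamma(\varepsilon/32)^2. \tag{9}$$
Our mirror map is
$$\psi(\alpha,\beta)=\frac{J+2}{2}\big(Q(\alpha)+Q(\beta)\big),\qquad Q(u)=u_{x_0}^2+\sum_{x\ne x_0}(u_x-u_{\pi(x)})^2. \tag{10}$$
Cauchy–Schwarz along the path to the root gives $\|u\|_\infty^2\le(J+2)Q(u)$. Hence $\psi$ satisfies (1).

Let $F_x(v)$ be the sum of a vector $v$ over the subtree rooted at $x$. Then
$$\langle v,u\rangle=F_{x_0}(v)u_{x_0}+\sum_{x\ne x_0}F_x(v)(u_x-u_{\pi(x)}),$$
and therefore
$$\psi^*(v,v')=\frac1{2(J+2)}\sum_x\big(F_x(v)^2+F_x(v')^2\big). \tag{11}$$
The mirror step $z=\nabla\psi^*(w)$ takes two passes over the tree. The same tree gives the rounding step.

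**Lemma 4.1.** *For probability vectors $\nu,\nu'$, one can compute in $O(n^2)$ operations a coupling with at most $2n$ nonzero entries and cost at most*
$$\sum_{x\in Y_J\setminus\{x_0\}}d_x|F_x(\nu-\nu')|+\varepsilon/8 .$$

*Proof.* Leave mass $\min(\nu_x,\nu'_x)$ at each atom, and process the tree from the leaves upward. At $x$, match the remaining surpluses in its subtree with the remaining deficits until one kind is exhausted. Each match exhausts an atom, so there are at most $n$ matches.

The mass crossing the edge from $x$ to $\pi(x)$ is $|F_x(\nu-\nu')|$. By the triangle inequality, the cost is at most $\sum_{x\ne x_0}d_x|F_x(\nu-\nu')|$. Atoms outside $Y_J$ are leaves, so they contribute at most $\gamma_J\|\nu-\nu'\|_1\le\varepsilon/8$. ∎

> **Algorithm 2 (Approximating OT with the multiscale map).**
>
> **Step 1.** Run Algorithm 1 with the map (10) until the first $t\ge1$ with $A_t\ge4(J+2)\Lambda/\varepsilon$.
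>
> **Step 2.** Let $\bar r,\bar c$ be the marginals of $\bar X_t$. Use Lemma 4.1 to compute a coupling $U$ of $(r,\bar r)$ and a coupling $V$ of $(\bar c,c)$.
>
> **Output.** $\lambda_t$ and $\widehat X=U\,\mathrm{diag}(\bar r)^{-1}\bar X_t\,\mathrm{diag}(\bar c)^{-1}V$.

### 4.2 Complexity analysis

**Theorem 4.2.** *For a metric cost, Algorithm 2 returns an $\varepsilon$-approximate plan and an $\varepsilon$-optimal point. With either the constant step or the line search, it takes at most*
$$1+\frac{46\,(J+2)\,\Gamma(\varepsilon/32)\sqrt{\log n}}{\varepsilon}$$
*iterations and $\widetilde O\big(n^2(1+\Gamma(\varepsilon/32)/\varepsilon)\big)$ arithmetic operations.*

*Proof.* The entries of $\bar X_t$ are positive, so $\widehat X$ is well defined. It is the joint law of the endpoints of a Markov chain whose three consecutive pairs have laws $U$, $\bar X_t$ and $V$. Thus $\widehat X$ is feasible, and the triangle inequality gives
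$$\langle C,\widehat X\rangle\le\langle C,U\rangle+\langle C,\bar X_t\rangle+\langle C,V\rangle .$$
For every real $F$,
$$d_x|F|\le\frac{A_tF^2}{2(J+2)}+\frac{(J+2)d_x^2}{2A_t}.$$
Together with Lemma 4.1, (3) and (11), this yields
$$\langle C,U\rangle+\langle C,V\rangle\le\frac{\psi^*(w_t)}{A_t}+\frac{(J+2)\Lambda}{A_t}+\frac\varepsilon4\le\frac{\psi^*(w_t)}{A_t}+\frac\varepsilon2 .$$
Lemma 2.1(c) now gives $\langle C,\widehat X\rangle+\varphi_0(\lambda_t)\le\varepsilon$. Since $\langle C,\widehat X\rangle\ge\mathrm{OT}(r,c)\ge-\varphi_0(\lambda_t)$, both outputs have error at most $\varepsilon$.

By Lemma 2.1(a) and $M_s\le8/\eta$, we have $A_t\ge\varepsilon t^2/(128\log n)$. The iteration bound follows from (9). Each trial step costs $O(n^2)$ operations. So does forming $\widehat X$, because $U$ and $V$ have $O(n)$ nonzero entries. ∎

### 4.3 Relation to sample complexity

Fix a metric space $\mathcal X$ with $n$ points and diameter one. We compare two quantities.

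- $T^\star(\varepsilon)$ is the least $T$ such that every set of at least two atoms in $\mathcal X$ has a mirror map with which the constant-step method reaches an $\varepsilon$-optimal point within $T$ iterations, for all marginals on those atoms.
- $N(\varepsilon)$ is the least $N\ge1$ such that $\mathbb E\,\mathrm{OT}(\nu,\widehat\nu_N)\le\varepsilon$ for every distribution $\nu$ on $\mathcal X$. Here $\widehat\nu_N$ is the empirical measure of $N$ independent samples from $\nu$.

The next estimate follows the classical multiscale argument (Dudley, 1969; Weed and Bach, 2019). We prove the form that we need.

**Lemma 4.3.** *We have*
$$\frac{\Gamma(9\varepsilon)^2}{16\varepsilon^2}\le N(\varepsilon)\le1+\frac{6J^2\,\Gamma(\varepsilon/32)^2}{\varepsilon^2}.$$

*Proof.* We have $\mathbb E|F_x(\nu-\widehat\nu_N)|\le\sqrt{F_x(\nu)/N}$. Each atom lies in at most $J$ subtrees rooted in $Y_J\setminus\{x_0\}$. Lemma 4.1 and Cauchy–Schwarz therefore bound the expected cost by $\sqrt{\Lambda J/N}+\varepsilon/8$. With (9), this proves the upper bound.

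For the lower bound, let $\nu$ be uniform on $m\ge2$ points that are $\gamma$-separated, with $\gamma\ge9\varepsilon$. The centered sample count $Z$ of one point has variance $v=N(m-1)/m^2$ and satisfies $\mathbb EZ^4\le3v^2+v$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{v}{\sqrt{3v+1}}\ge\tfrac12\min(v,\sqrt v).$$
Hence
$$\mathbb E\,\mathrm{OT}(\nu,\widehat\nu_N)\ge\frac\gamma2\,\mathbb E\|\nu-\widehat\nu_N\|_1\ge\frac\gamma4\min\Big\{\frac12,\sqrt{\frac{m-1}{N}}\Big\}.$$
Since $\gamma/8>\varepsilon$, an error of at most $\varepsilon$ requires $N\ge\gamma^2(m-1)/(16\varepsilon^2)$. ∎

**Theorem 4.4.** *For every $n$-point metric space of diameter one and every $\varepsilon\le2^{-10}$,*
$$\frac{\sqrt{N(2^{10}\varepsilon)}}{\log(1/\varepsilon)}\ \lesssim\ T^\star(\varepsilon)\ \lesssim\ \log(1/\varepsilon)\sqrt{N(2^{-9}\varepsilon)\log n}.$$

*Proof.* Packing numbers do not increase when we pass to a subset. Corollary 3.5 and Theorem 4.2 thus give
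$$\frac{\Gamma(32\varepsilon)}{\varepsilon}\lesssim T^\star(\varepsilon)\lesssim\frac{\Gamma(\varepsilon/32)\log(1/\varepsilon)\sqrt{\log n}}{\varepsilon}. \tag{12}$$
Apply the upper bound of Lemma 4.3 at accuracy $2^{10}\varepsilon$ and its lower bound at accuracy $\varepsilon/288$. The claim follows because $\Gamma(32\varepsilon)\ge1$ and $N$ is nonincreasing. ∎

Consider a regular grid of $n$ points in fixed dimension $d$, with the $\ell_1$-distance scaled to diameter one. For $\gamma\le1$, it has $P(\gamma)-1=\Theta(\min\{n,\gamma^{-d}\})$. Equation (12) gives the following values.

| Ground space | $T^\star(\varepsilon)$ |
|---|---|
| Grid with $d\le2$ | $\widetilde\Theta(\varepsilon^{-1})$ |
| Grid with $d\ge3$ | $\widetilde\Theta(\min\{\varepsilon^{-d/2},\ n^{1/2-1/d}\varepsilon^{-1}\})$ |
| Discrete metric | $\widetilde\Theta(\sqrt n\,\varepsilon^{-1})$ |

**Remark 4.5.** The first row covers the pixel cost in the experiments of Lin et al. (2022). There, the constant-step method really is slower with their Euclidean map $\psi=\frac12\|\cdot\|_2^2$.

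Take a planar grid of even side length and $\varepsilon\le1/32$. Let $r$ be uniform, and let $c$ equal $(1\pm16\varepsilon)/n$ on the right and left halves. Testing against the horizontal coordinate gives $\mathrm{OT}(r,c)\ge2\varepsilon$, and clearly $\mathrm{OT}(r,c)\le8\varepsilon$. Since $\varphi_0(\lambda)\ge-\langle\beta,c-r\rangle$, every $\varepsilon$-optimal point has $\|\beta\|_2\ge\sqrt n/16$.

For this map, $\psi(z_s)=\psi^*(w_s)\le8.5\,\varepsilon A_s$ by Lemma 3.1, so $\psi(\lambda_t)\le8.5\,\varepsilon A_t$. The constant-step method therefore needs $\Omega(\sqrt{n\log n}/\varepsilon)$ iterations, against $\widetilde O(1/\varepsilon)$ with the map (10).

## 5 Revisiting the Line Search

Theorem 3.4 applies to runs with line search. However, it gives little information on their length if they accept values $M_t$ far below $1/\eta$. For symmetric maps, a different instance prevents this for long enough to recover the dependence on $n$.

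We call a map *symmetric* if it is invariant under $\lambda\mapsto-\lambda$ and under all permutations of the $2n$ coordinates. Examples include suitably scaled squared $\ell_p$-norms with $1<p\le2$, and sums $\sum_i h(\lambda_i)$ with $h$ even and 1-strongly convex.

Let $n$ be even, and let $s\in\{\pm1\}^n$ have sum zero. Define
$$C_{ij}=\begin{cases}1&\text{if }s_i=s_j=1,\\0&\text{otherwise,}\end{cases}\qquad r=c=\frac{\mathbf 1+\rho s}{n},\qquad 0.4\le\rho\le0.5. \tag{13}$$
Then $\mathrm{OT}(r,c)=\rho$. The range of $\rho$ leaves room for the preprocessing in Remark 3.6.

**Proposition 5.1.** *Let $\varepsilon\le1/3$ and $n\eta\ge192$. Let $\psi$ be a symmetric mirror map that is differentiable on $\mathbb R^{2n}$. On the instance (13), APDAMD with line search has no $\varepsilon$-optimal iterate with $t\le\sqrt n/20$.*

*Proof.* We first reduce the run to one dimension. Put $v=(s,s)$. The gradient of $\varphi$ at a multiple of $v$ is a multiple of $v$. For a scalar $\omega$, the maximizer of $\langle\omega v,z\rangle-\psi(z)$ is unique, so it is fixed by every symmetry of $\psi$ that fixes $v$. It is therefore also a multiple of $v$. Hence all iterates lie on the line $\mathbb Rv$.

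On this line, up to an additive constant,
$$G(\zeta):=\varphi(\zeta v)=\eta\log\big(e^{-2\zeta/\eta}+2+e^{(2\zeta-1)/\eta}\big)-2\rho\zeta .$$
We have $\nabla\varphi(\zeta v)=G'(\zeta)v/(2n)$ and $|G'|\le3$.

Normalize the three terms in the logarithm to probabilities $p_-,p_0,p_+$. Our assumptions give $\eta\le1/4$. For $|\zeta|\le\eta/8$, it follows that $p_-\ge1/4$, $p_0\ge1/2$ and $p_+<p_-$. On this interval,
$$G'=2(p_+-p_-)-2\rho<0,\qquad G''\ge\frac{4p_-p_0}{\eta}\ge\frac1{2\eta}. \tag{14}$$

Next we bound the displacement. Pair each positive coordinate of $v$ with a negative one, and swap the entries of each pair independently with probability $1/2$. This leaves $\psi(\zeta v)$ unchanged, so Lemma 3.3 gives $\psi(\zeta v)\ge n\zeta^2/2$. Write $z_t=\zeta_tv$ and $w_t=\omega_tv$. Then
$$\frac{n\zeta_t^2}{2}\le\psi(z_t)\le\langle w_t,z_t\rangle=2n\omega_t\zeta_t,\qquad |\omega_t|\le\frac{3A_t}{2n}.$$
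Thus $|\zeta_t|\le6A_t/n$.

Suppose that $t\ge1$ and $A_t\le n\eta/48$. Then $z_t$, $\mu_t$ and $\lambda_t$ all have coefficients in $[-\eta/8,\eta/8]$. Since $\varphi_0(\zeta v)\ge-2\rho\zeta$, the error of $\lambda_t$ is at least $\rho-\eta/8>1/3$. By (14), $w_t\ne w_{t-1}$. Differentiability gives $w_t=\nabla\psi(z_t)$, so $z_t\ne z_{t-1}$ and $\lambda_t\ne\mu_t$. The test (2) and the curvature bound (14) now force $M_t\ge1/(2\eta)$.

If $A_t$ never exceeds $n\eta/48$, no iterate is $\varepsilon$-optimal. Otherwise, let $T\ge0$ be the last index with $A_T\le n\eta/48$. The line search starts at 1 and at most halves its value between iterations, so $M_{T+1}\ge1$. Lemma 2.1(a) gives
$$\sqrt{n\eta/48}<\sqrt{A_{T+1}}\le T\sqrt{2\eta}+1 .$$
Since $n\eta\ge192$, we conclude that $T>\sqrt{n/384}>\sqrt n/20$. ∎

By Remark 2.2, the original algorithm does not stop during these iterations. Each iteration forms an $n\times n$ matrix. At fixed accuracy, no differentiable symmetric map can therefore lower the exponent $5/2$.

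## 6 Conclusion

For metric costs and the constant-step method, we have determined the best iteration count over all mirror maps, up to logarithmic factors and a constant factor in the accuracy. It is the square root of the sample complexity of the ground space, and a quadratic map on a tree attains it. The choice of map removes the factor $\sqrt n$ for images, but it cannot do so for the discrete metric.

Two questions remain. The first concerns the line search. For general maps we bound only the total stepsize, and for symmetric maps our iteration bound lacks the factor $1/\varepsilon$. The second concerns costs that are not metrics, such as the squared Euclidean distance. Both Lemma 3.2 and our rounding step use the triangle inequality, and we do not know whether Theorem 4.4 holds without it.
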